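# How Many Distinct Models Does a Scaling Law Need? Exact Optimal Designs at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling law is fitted to a list of training runs. Choosing the best list under a compute budget is a non-convex problem whose dimension grows with the budget. A recent paper showed that three model sizes always suffice for a straight-line law in one factor. Practical laws are nonlinear and have several factors, and general design theory covers them by allowing fractional runs. We treat whole runs and obtain three results. First, for every law and cost built from arithmetic, exponentials and logarithms, a bounded number of distinct configurations is exactly optimal at every budget, for every criterion based on the information matrix. More generally, a modelling vocabulary has this property if and only if it is o-minimal. Second, for polynomial laws of degree $m\ge2$ in $p$ factors, the number lies between $m^p$ and $(2m+2)^p$. Carathéodory's bound, which governs fractional designs, therefore fails for whole runs by a factor exponential in $p$. Third, for each fixed law in a broad class, a globally optimal design can be computed in time polynomial in the budget and the number of digits requested. With the budget written in binary, the associated decision problem is NP-complete.

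## 1 Introduction

Scaling laws let a pre-training team forecast a large model from small ones (Kaplan et al., 2020; Hoffmann et al., 2022). The quality of the forecast depends on which small models are trained. The paper *Extrapolating Large Models from the Small: Optimal Learning of Scaling Laws*, cited below as ELS, turns this choice into an optimization problem: minimize prediction variance, and so maximize an *equivalent sample size* (ESS), within a budget.

The main theorem of ELS concerns a straight-line law and a cost with increasing second derivative. It says that an optimal design uses at most three sizes, however large the budget. This reduces the optimization to a short enumeration.

The unusual feature of this theorem is that it counts whole runs. If runs could be split into fractions, Carathéodory's theorem would bound the number of configurations for any law. With integer multiplicities that argument is unavailable. ELS instead use the explicit variance formula of a fitted line, which leaves out unknown exponents, an irreducible loss, and a second factor such as data size. Is the three-size theorem special to lines, or is it an instance of a general principle?

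We make three contributions.

First, we prove the general principle and find its exact boundary (Theorem 4.1). For every *tame* law there is a number $K$ such that any list of runs can be replaced by one with at most $K$ distinct configurations. The replacement has exactly the same length, cost and information matrix. Conversely, every vocabulary that is not tame defines a cost for which no such bound exists, even for a straight line.

Second, we determine how $K$ grows (Theorem 5.2). For polynomial laws, $\log K=p\log m+O(p)$. Already for the linear law of ELS with $p$ factors and an increasing convex cost, every optimal design may need $2^p$ configurations.

Third, we obtain polynomial-time global optimization for fixed nonlinear laws in several factors, and we identify the limit of such algorithms (Theorems 6.1 and 6.2).

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 to 6 present the three contributions, and Section 7 concludes. All proofs are in Appendix A.

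## 2 Related Work

Budget-aware selection of runs for scaling laws has been approached by sequential acquisition (Li et al., 2026) and by surrogate-guided pruning (Schram et al., 2026). ELS is the closest work in this literature, because it describes the structure of a global optimum.

In statistics, the reduction of a design to few support points is called the de la Garza phenomenon (de la Garza, 1954). It has been developed for nonlinear models (Yang, 2010; Dette & Melas, 2011) and for several factors (Dette, Liu & Yue, 2020). These results concern *approximate* designs, whose weights are real numbers. Rounding the weights is asymptotically efficient but need not be optimal (Pukelsheim & Rieder, 1992). Structural results for *exact* designs treat particular models, notably one-factor polynomial regression (Gaffke, 1987; Constantine, Lim & Studden, 1987). We know of no earlier support bound for exact designs in general nonlinear models.

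On the technical side, the closest results are degree principles for symmetric polynomials (Timofte, 2003; Riener, 2012). Görlach, Riener & Weißer (2016) extended them to polynomials in $n$ vectors of $\mathbb R^p$, with a bound independent of $n$ and exponential in $p$. From these works we take the idea that all points of an extremal configuration solve one Lagrange system. Our upper bound $(2m+2)^p$ adapts that argument to a cube. The new parts are the extension beyond polynomials, its converse, the exponential lower bound, and their consequences for computing designs.

Eisenbrand & Shmonin (2006) proved integer Carathéodory bounds for lattice vectors and used them to obtain NP certificates. Their bounds use the lattice structure and do not apply to a continuum of real vectors.

## 3 The Exact Design Problem and Its Support Number

**Background.** A configuration $x\in\mathcal X\subseteq\mathbb R^p$ lists factors such as log model size and log data size. A run at $x$ has cost $c(x)>0$ and contributes an information matrix $I(x)\succeq0$. For a law $\mu_\theta(x)$ observed with unit Gaussian noise, $I=ff^\top$, where $f=\nabla_\theta\mu_\theta$ is evaluated at a nominal $\theta$.

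The *linear law* has $f(x)=(1,x)$. For the *polynomial law of degree $m$*, the vector $f$ lists all monomials of degree at most $m$.

**Objective Function.** A design is a finite list $\xi=(x_1,\dots,x_n)$, with repetitions allowed. Put $c(\xi)=\sum_i c(x_i)$ and $M(\xi)=\sum_i I(x_i)$. Given the information $M_0$ from earlier runs, we solve

$$\min_\xi\; V(\xi):=\operatorname{tr}\big(W(M_0+M(\xi))^{-1}\big)\quad\text{s.t.}\quad c(\xi)\le C, \tag{1}$$

with $V=\infty$ if the matrix is singular. Taking $W=\int ff^\top d\pi$ gives the prediction variance averaged over a target distribution $\pi$. This is the objective of ELS.

**Definition 1** (Support Number). For $\phi:\mathcal X\to\mathbb R^D$, let $K(\phi)$ be the least $K$ with the following property. For every $n$ and all $x_1,\dots,x_n\in\mathcal X$, there are $x'_1,\dots,x'_n\in\mathcal X$, taking at most $K$ distinct values, such that

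$$\sum_{i=1}^n\phi(x_i')=\sum_{i=1}^n\phi(x_i).$$

If there is no such $K$, put $K(\phi)=\infty$.

*Remark* 1 (One Bound for All Criteria). For $\phi=(I,c)$, the replacement preserves both feasibility and value in (1), whatever $C$, $M_0$ and $W$ are. It also preserves every other function of the information matrix. Further resource limits, and the information at finitely many other values of $\theta$, can be appended to $\phi$.

## 4 Bounded Support Is Equivalent to Tameness

To ask which laws have a finite support number, we must say how laws may be written down.

**Definition 2** (Tame Vocabulary). A *vocabulary* is any collection of closed subsets of Euclidean spaces, for example graphs of continuous functions on closed domains. A set is *definable* if it is described by a finite formula using the vocabulary, real constants, $+$, $\times$, $<$, Boolean operations and quantifiers over real variables. A map is definable if its graph is. The vocabulary is *tame*, or o-minimal, if every definable subset of $\mathbb R$ is a finite union of points and intervals.

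The exponential function is tame (Wilkie, 1996). It remains tame when all real-analytic functions restricted to compact boxes are added (van den Dries, Macintyre & Marker, 1994).

**Theorem 4.1** (Characterization). *For any vocabulary, the following are equivalent.*

1. *The vocabulary is tame.*
2. *$K(\phi)<\infty$ for every definable map $\phi:\mathcal X\to\mathbb R^D$.*
3. *For every definable cost $c:[0,1]\to(0,\infty)$ there is a $K$ with the following property. For the one-factor linear law with $M_0=0$, any budget, and any target uniform on an interval, if (1) has an optimal design, then it has one with at most $K$ sizes.*

*When these hold, $\sup_\theta K(\phi_\theta)<\infty$ for every family $\phi_\theta(x)$ that is jointly definable in $(\theta,x)$.*

No compactness, continuity or convexity is assumed in statement 2.

The idea is to move the runs so as to minimize an auxiliary cost $\sum_i g(x_i)$ while keeping $\sum_i\phi(x_i)$ fixed. All runs then become stationary points of a single function $g-\lambda^\top\phi$. Two things can go wrong: the multiplier $\lambda$ may not exist, and the stationary points may fill a curve. A penalty argument handles the first problem. For the second, we find one polynomial $g$ that gives finitely many stationary points for *all* $\lambda$ at once.

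**Example 1.** Consider the Chinchilla law $E+Ae^{-\alpha x_1}+Be^{-\beta x_2}$ with all five parameters unknown and cost $6e^{x_1+x_2}$. One number $K$ serves for every budget, target and nominal parameter value. The same is true of smoothly broken power laws with a fixed number of breaks. It remains true with a logistic link, with noise that follows its own power law, and with categorical factors that have finitely many levels.

*Remark* 2 (Smoothness Is Not Enough). For small $\eta>0$, the cost

$$c(x)=1+(1+x)^2+\eta\, e^{-1/x}\sin^2(\pi\log x)$$

is $C^\infty$, increasing and strictly convex on $[0,1]$. It admits no bound $K$ as in statement 3.

## 5 Several Factors Can Force Exponential Support

We first give explicit upper bounds. Say that $\xi'$ *dominates* $\xi$ if it has the same length, $c(\xi')\le c(\xi)$ and $M(\xi')\succeq M(\xi)$.

**Proposition 5.1** (Explicit Bounds). *Let $\mathcal X=[0,\infty)^p$.*

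1. *Take $p=1$, cost $e^x$, and the law $E+\sum_{i\le k}A_ie^{-\alpha_ix}$ with $\alpha_i>0$ and all parameters unknown. Every design is dominated by one with at most $(3k+1)(k+2)/2$ sizes.*
2. *Take the linear law and cost $\gamma(w^\top x)$. Here $w$ has positive entries, $\gamma$ is positive and increasing, and $\gamma''\ge0$ is strictly increasing. Every design is dominated by one with at most two nonzero sizes on each coordinate axis and at most $(p-1)(p+4)/2$ runs off the axes.*
3. *Suppose the $D$ entries of $\phi$ are polynomials of degree at most $r$ in $x$ and $q$ exponentials $e^{a_j^\top x}$. With $\Delta=\max(r,4D+3)$,*
$$K(\phi)\le D+2^{p+q(q-1)/2}\Delta^p(1+p\Delta)^q.$$

Thus six sizes suffice for a power law with unknown exponent and floor. Part 2 recovers the count of three in ELS when $p=1$, and gives eight configurations when $p=2$.

These small values suggest that $K$ might always be comparable to the Carathéodory bound. The next theorem shows that it is not.

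**Theorem 5.2** (Growth of the Support Number). *Let $\mathcal X=[0,1]^p$, $m\ge2$ and $M_0=0$.*

1. *For the polynomial law of degree $m$ and any polynomial cost of degree at most $2m$,*
$$m^p\le K(I,c)\le(2m+2)^p.$$
2. *For the same law with $c\equiv1$, there is $W\succ0$ such that, whenever $C$ is a positive multiple of $(m+1)^p$, every optimal design has at least $m^p$ distinct configurations.*
3. *For the linear law, there are a target uniform on a cube $[x_l,x_l+1]^p$ with $x_l>1$, a quartic cost, and a number $C_0$ with the following properties. The cost is positive, strictly convex and strictly increasing in each factor. Whenever $C$ is a positive multiple of $C_0$, every optimal design has at least $2^p$ distinct configurations.*

With fractional runs, $\binom{p+2m}{2m}$ configurations suffice in part 1. For the quadratic law in twenty factors this is $10{,}626$, whereas whole runs can require more than a million. Parts 2 and 3 show that the difference persists at arbitrarily large budgets.

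The obstruction is arithmetic. We construct exponentially many configurations that are equally cost-effective but whose coordinate sums are linearly independent over $\mathbb Q$. Real weights can be shifted among them without changing the information. Integer weights cannot.

## 6 Global Optimization in Polynomial Time

Theorem 4.1 leaves only polynomially many multiplicity vectors to try. Each gives an optimization problem in at most $Kp$ variables.

**Assumption 1.** The map $(I,c)$ is definable in a tame vocabulary, $\mathcal X$ is semialgebraic over $\mathbb Q$, and $c\ge1$. Given positive integers $C$ and $b$, one can compute in time $\operatorname{poly}(C,b)$ an integer $R$ and densely written rational polynomials $\tilde I=\tilde I^\top$ and $\tilde c$ such that:

- the set $\mathcal X_R=\mathcal X\cap[-R,R]^p$ contains $\{c\le C\}$;
- $\|\tilde I-I\|_{\rm op}\le2^{-b}$ and $|\tilde c-c|\le2^{-b}$ on $\mathcal X_R$.

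The assumption holds on $[0,\infty)^p$ for sums of power laws with rational nominal parameters and cost $e^{x_1+\dots+x_p}$. One takes $R=O(1+\log C)$ and Taylor polynomials of degree $O(b+\log C)$.

**Theorem 6.1** (Global Optimization). *Fix a model satisfying Assumption 1, and let $V^*(C)$ be the infimum in (1). Given positive integers $C,b$ and rational matrices $M_0\succ0$ and $W\succeq0$, one can compute a design $\xi$ with algebraic coordinates such that*

$$c(\xi)\le C,\qquad V(\xi)\le V^*(C-2^{-b})+2^{-b}.$$

*The time is polynomial in $C$, $b$ and the bit lengths of $M_0$ and $W$.*

Like the algorithm of ELS, this is polynomial in the numerical value of the budget. To see whether $\log C$ could replace $C$, consider the following problem for a fixed $\phi$.

**Attainment.** The input is an integer $n$ and a set $\mathcal T\subseteq\mathbb R^D$, given by a Boolean combination of densely written rational polynomial inequalities. Decide whether some $n$-run design has $\sum_i\phi(x_i)\in\mathcal T$.

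An example of such a condition is "cost at most $C$ and variance at most $v$".

**Theorem 6.2** (Complexity). *Fix $\phi$ semialgebraic over $\mathbb Q$. Attainment is in P when $n$ is written in unary, and in NP when $n$ is written in binary. The binary problem is NP-complete for the information matrix of the linear law on $[0,1]^4$, even when $\mathcal T$ is a polyhedron.*

Membership in NP rests on Theorem 4.1, since a design may have exponentially many runs.

## 7 Conclusion and Further Remarks

The three-size theorem of ELS is an instance of a principle that holds exactly for tame vocabularies. For a fixed tame law, a larger budget changes which configurations are trained and how often, but the number of distinct configurations stays bounded. That number can be exponentially larger than fractional design theory suggests.

The results have limitations. The general bounds on $K$, and hence the exponent in Theorem 6.1, are too large for direct use. The lower bounds use constructed targets or costs and concern exact optimality, so they do not exclude nearly optimal designs with small support. For nonlinear laws we treat finitely many nominal parameter values at a time, and continuous priors are not covered. Finally, we leave open the gap between the bases $m$ and $2m+2$, and the smallest $K$ for the Chinchilla law.

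## References

- Basu, Pollack & Roy (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Constantine, Lim & Studden (1987). Admissible and optimal exact designs for polynomial regression. *J. Statist. Plann. Inference* 16.
- de la Garza (1954). Spacing of information in polynomial regression. *Ann. Math. Statist.* 25.
- Dette, Liu & Yue (2020). Design admissibility and de la Garza phenomenon in multi-factor experiments. arXiv:2003.09493.
- Dette & Melas (2011). A note on the de la Garza phenomenon for locally optimal designs. arXiv:1105.3575.
- van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- van den Dries, Macintyre & Marker (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140.
- Eisenbrand & Shmonin (2006). Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34.
- ELS. *Extrapolating Large Models from the Small: Optimal Learning of Scaling Laws*. Manuscript.
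- Fedorov (1972). *Theory of Optimal Experiments*. Academic Press.
- Gaffke (1987). On D-optimality of exact linear regression designs with minimum support. *J. Statist. Plann. Inference* 15.
- Görlach, Riener & Weißer (2016). Deciding positivity of multisymmetric polynomials. *J. Symbolic Comput.* 74.
- Hoffmann et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
- Hurwitz (1891). Über den Vergleich des arithmetischen und des geometrischen Mittels. *J. Reine Angew. Math.* 108.
- Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Khovanskii (1991). *Fewnomials*. AMS.
- Li, Li, Lin, Sun, Talwalkar & Yang (2026). Spend less, fit better. arXiv:2604.22753.
- Manders & Adleman (1978). NP-complete decision problems for binary quadratics. *J. Comput. System Sci.* 16.
- Miller & Speissegger (1999). Expansions of the real line by open sets: o-minimality and open cores. *Fund. Math.* 162.
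- Pukelsheim & Rieder (1992). Efficient rounding of approximate designs. *Biometrika* 79.
- Riener (2012). On the degree and half-degree principle for symmetric polynomials. *J. Pure Appl. Algebra* 216.
- Schram, Hiller, Beck & Cohn (2026). Active budget allocation for efficient scaling law estimation via surrogate-guided pruning. arXiv:2605.17234.
- Timofte (2003). On the positivity of symmetric polynomial functions, Part I. *J. Math. Anal. Appl.* 284.
- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- Yang (2010). On the de la Garza phenomenon. *Ann. Statist.* 38.

## A Missing Proofs

We use the following standard facts about a tame vocabulary (van den Dries, 1998, Chapters 3, 4 and 7).

- **(T1) Cells.** The domain of a definable map $\phi$ has a finite partition into sets $h(\mathbb R^k)$, $k\ge0$, where $h$ is a definable injection and $\phi\circ h$ is $C^2$.
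- **(T2) Finiteness.** A countable definable set is finite. If all members of a definable family of sets are finite, their sizes are bounded.
- **(T3) Dimension.** A definable set whose fibers over a $u$-dimensional base have dimension at most $v$ has dimension at most $u+v$. Projections do not increase dimension. Finitely many definable sets of dimension less than $G$ cannot cover $\mathbb R^G$.

For the converse we use a theorem of Miller & Speissegger (1999). If every subset of $\mathbb R$ definable in an expansion of $(\mathbb R,<)$ is finite or uncountable, then the structure generated by its definable open sets is o-minimal. Our vocabularies consist of closed sets, so this gives:

- **(T4)** A vocabulary that is not tame defines a countably infinite subset of $\mathbb R$.

A *box* is a product of closed, possibly unbounded, intervals. A coordinate of a point in a box is *free* if it lies in the interior of its interval. The point is *stationary* for a function if the partial derivatives in all free coordinates vanish. It is *degenerate* if, in addition, the Hessian in the free coordinates is singular. Vertices count as stationary and nondegenerate.

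**Lemma A.1** (Compression). *Let $\phi$ and $g$ be $C^1$ on a box, and let $g$ have compact sublevel sets. Suppose that for every $\lambda\in\mathbb R^D$, the function $g-\lambda^\top\phi$ has at most $K$ stationary points. Then every design can be replaced by one with the same length, at most $K$ distinct points, the same $\sum\phi$, and no larger $\sum g$.*

*Proof.* Let the given design have length $n$, with $\sum\phi=y$ and $\sum g=G_0$. For $\tau>0$, consider

$$F_\tau(x_1,\dots,x_n)=\sum_i g(x_i)+\tau\Big|\sum_i\phi(x_i)-y\Big|^2 .$$

This function has a minimizer $x^\tau$, and $F_\tau(x^\tau)\le G_0$. Since $g$ is bounded below, the minimizers lie in one compact set, and $|\sum_i\phi(x_i^\tau)-y|^2=O(1/\tau)$.

Differentiating in a free coordinate shows that every $x_i^\tau$ is stationary for $g-\lambda_\tau^\top\phi$, where

$$\lambda_\tau=-2\tau\Big(\sum_l\phi(x_l^\tau)-y\Big).$$

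This multiplier does not depend on $i$. Hence $x^\tau$ has at most $K$ distinct entries. That condition is closed, so any limit point of $x^\tau$ as $\tau\to\infty$ has all the required properties. $\square$

**Lemma A.2** (Auxiliary Cost). *Let $\phi:\mathbb R^k\to\mathbb R^D$ be $C^2$ and definable in a tame vocabulary, and fix a box in $\mathbb R^k$. There is a polynomial $g$ of degree $4D+4$, with compact sublevel sets, such that for every $\lambda$ the function $g-\lambda^\top\phi$ has at most $D$ degenerate stationary points in the box.*

*Proof.* Let $\mathcal G$ be the space of polynomials of degree at most $4D+2$, and let $G=\dim\mathcal G$. For $a\in\mathcal G$ put $g_a=|x|^{4D+4}+a$. Every $g_a$ has compact sublevel sets.

**Step 1: Interpolation.** Let $x_0,\dots,x_D$ be distinct, and put $w_i(x)=\prod_{l\ne i}|x-x_l|^4$. This polynomial has degree $4D$ and is nonzero at $x_i$. Its derivatives of order at most two vanish at every other $x_l$. Multiplying $w_i$ by a quadratic, we can prescribe any second-order Taylor polynomial at $x_i$. Therefore the linear map sending $a\in\mathcal G$ to its gradients and Hessians at $x_0,\dots,x_D$ is onto.

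**Step 2: Counting dimensions.** Fix relatively open faces $F_0,\dots,F_D$ of the box, not necessarily different, of dimensions $k_i\ge1$. Let $S$ be the set of tuples $(a,\lambda,x_0,\dots,x_D)$ in which the $x_i\in F_i$ are distinct degenerate stationary points of $g_a-\lambda^\top\phi$. This set is definable.

Fix $(\lambda,x_0,\dots,x_D)$. At $x_i$, stationarity imposes $k_i$ conditions on the gradient, and degeneracy confines the Hessian to a hypersurface. By Step 1, the admissible $a$ form a set of dimension at most $G-\sum_i(k_i+1)$. By (T3),

$$\dim S\le D+\sum_{i=0}^Dk_i+G-\sum_{i=0}^D(k_i+1)=G-1.$$

There are finitely many choices of faces. Hence some $a$ lies outside the projections of all these sets to $\mathcal G$, and $g=g_a$ works. $\square$

The next lemma is a form of the equivalence theorem for linear criteria (Fedorov, 1972).

**Lemma A.3** (Certificate). *Let $I=ff^\top$ and $M_0=0$. Suppose $c=f^\top Af+P$, where $A\succ0$ and $P\ge0$. Let $\xi_0$ be supported on $\{P=0\}$, with $M=M(\xi_0)\succ0$, and let $W$ be a positive multiple of $MAM$. For each integer $u\ge1$, the optimal designs at budget $u\,c(\xi_0)$ are exactly those supported on $\{P=0\}$ with information $uM$.*

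*Proof.* Repeating $\xi_0$ and rescaling $W$, we may assume $u=1$ and $W=MAM$. Then $C=c(\xi_0)=\operatorname{tr}(AM)=V(\xi_0)$. For a feasible $\xi$ with $M'=M(\xi)\succ0$, expanding the right-hand side verifies the identity

$$V(\xi)-C=\operatorname{tr}\big(A(M-M')M'^{-1}(M-M')\big)+\big(C-c(\xi)\big)+\sum_iP(x_i).$$

All three terms are nonnegative. They vanish together exactly when $M'=M$ and every $P(x_i)=0$. $\square$

**Proof of Theorem 4.1.**

*Proof.* **Step 1: Statement 1 implies statement 2.** By (T1), we can treat the runs in each cell separately and add the resulting bounds. A one-point cell contributes one to the bound. It therefore suffices to consider a definable $C^2$ map $\phi$ on $\mathbb R^k$.

Take $g$ from Lemma A.2. Nondegenerate stationary points are isolated, so for every $\lambda$ the stationary set of $g-\lambda^\top\phi$ is countable. These sets form a definable family. By (T2), they are finite and of bounded size. Lemma A.1 gives $K(\phi)<\infty$.

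**Step 2: Uniformity.** Apply Step 1 to $\Phi(\theta,x)=(\phi_\theta(x),\theta,|\theta|^2)$. Replace a list $(\theta,x_i)_{i\le n}$ by a list $(\theta_i',x_i')_{i\le n}$ with at most $K(\Phi)$ distinct entries and the same sum of $\Phi$. The last two components give $\sum_i|\theta_i'-\theta|^2=0$. Thus $K(\phi_\theta)\le K(\Phi)$.

**Step 3: Statement 2 implies statement 3.** Take $\phi=(I,c)$ and use Remark 1.

**Step 4: Statement 3 implies statement 1.** Suppose the vocabulary is not tame. By (T4) and a semialgebraic bijection $\mathbb R\to(0,1)$, there is a countably infinite definable set $E\subset(0,1)$. Choose $t>2$ transcendental over the countable field $\mathbb Q(E)$, and put

$$Z=\{1/(t-e):e\in E\}\subset(0,1).$$

The rational functions $T\mapsto1/(T-e)$ have distinct poles, so they are linearly independent. By the choice of $t$, the elements of $Z$ are linearly independent over $\mathbb Q$.

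The cost $c(x)=1+x^2+\mathbf 1\{x\notin Z\}$ is definable. It has the form in Lemma A.3 with $A=\mathrm{Id}$. Let $\xi_0$ consist of any $n\ge2$ distinct points of $Z$. Every positive definite $2\times2$ matrix is a multiple of the moment matrix of a uniform distribution on an interval. We can therefore choose such a target with $W$ proportional to $M(\xi_0)^2$.

At budget $c(\xi_0)$, the design $\xi_0$ is optimal. Every optimal design lies in $Z$ and has the same $\sum_ix_i$ as $\xi_0$. By rational independence, it is a reordering of $\xi_0$. Since $n$ is arbitrary, statement 3 fails. $\square$

**Proof of Remark 2.**

*Proof.* We have $1+(1+x)^2=f^\top Af$ with $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}\succ0$. The remaining term of $c$ is nonnegative and vanishes exactly on $\{0\}\cup\{e^{-k}:k\ge0\}$. The powers of $e$ are linearly independent over $\mathbb Q$. Step 4 above, applied to $\xi_0=(e^{-1},\dots,e^{-n})$, gives a target and a budget for which every optimal design contains these $n$ points. $\square$

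**Proof of Proposition 5.1.**

*Proof.* **Part 1.** Apply Lemma A.1 with $\phi=I$ and $g=e^x$. The derivative of $g-\lambda^\top\phi$ is $e^x$ plus a combination of the functions

$$x^je^{-\alpha_ix}\quad(j\le1),\qquad x^je^{-(\alpha_i+\alpha_l)x}\quad(j\le2,\ i\le l).$$

By Rolle's theorem and induction, a nonzero sum $\sum_sQ_s(x)e^{b_sx}$ with real polynomials $Q_s$ has at most $\sum_s(\deg Q_s+1)-1$ real zeros. Here this is at most $2k+3k(k+1)/2$. Adding the endpoint $0$ gives the stated bound.

**Part 2.** Rescale the factors so that $w=\mathbf 1$. The designs that dominate the given one form a compact set. Choose one that maximizes $\operatorname{tr}M$.

Each off-axis run $x_i$ has two positive coordinates, say $j$ and $l$. Put $h_i=e_j-e_l$ and $\hat h_i=(0,h_i)$. Small moves $x_i\mapsto x_i+t_ih_i$ stay in $\mathcal X$ and preserve the cost. They change $M$ by

$$\sum_it_i\big(f(x_i)\hat h_i^\top+\hat h_if(x_i)^\top\big)+\sum_it_i^2\,\hat h_i\hat h_i^\top .$$

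As quadratic forms, the matrices in the first sum vanish on the plane spanned by $(1,0)$ and $(0,\mathbf 1)$. They therefore lie in a space of dimension $\binom{p+2}2-3=(p-1)(p+4)/2$. If there were more off-axis runs than this, some small nonzero $(t_i)$ would cancel the first sum. The second sum is positive semidefinite with positive trace, contradicting maximality.

Now apply Lemma A.1 to the runs on each axis, with $\phi=(x,x^2)$ and $g=\gamma$. This preserves $M$ and does not raise the cost. The function $\gamma'(x)-\lambda_1-2\lambda_2x$ is strictly convex, so it has at most two zeros. Each minimizer $x^\tau$ in that lemma thus has at most two distinct nonzero entries, and so does the limit.

**Part 3.** We use the following bound of Khovanskii (1991). A system of $k$ equations in $k$ real unknowns, polynomial of degree at most $\Delta$ in the unknowns and in $q$ exponentials of linear forms, has at most $2^{q(q-1)/2}\Delta^k(1+k\Delta)^q$ nondegenerate solutions.

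Take $g$ from Lemma A.2 and apply this bound to the stationarity equations on each of the $2^p$ faces. Add the at most $D$ degenerate points, and apply Lemma A.1. $\square$

**Proof of Theorem 5.2.**

*Proof.* **Step 1: The upper bound.** The entries of $\phi=(I,c)$ have degree at most $r=2m$. Take $g=\sum_jx_j^{r+1}$. On a face with $k$ free coordinates, the stationarity equations express each free $x_j^r$ as a polynomial of degree less than $r$.

By repeated substitution, every polynomial agrees on the solution set with a combination of the $r^k$ monomials whose exponents are all less than $r$. Polynomials interpolate arbitrary values on finite sets, so there are at most $r^k$ solutions. Summing over the faces gives

$$\sum_k\binom pk2^{p-k}r^k=(2m+2)^p,$$

and Lemma A.1 applies.

**Step 2: A perturbed grid.** Let $t$ be a large transcendental number, and put $s(x)=1+\sum_jx_j$. For $1\le j\le p$, set $a_{jk}=k\,m^{j-1}$ when $0\le k<m$, and set $a_{jm}=0$. Define

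$$\ell_{jk}(x)=x_j-\frac km-\frac{a_{jk}}t\,s(x),\qquad P_t(x)=\sum_{j=1}^px_j(1-x_j)\prod_{k=1}^{m-1}\ell_{jk}(x)^2 .$$

The polynomial $P_t$ has degree $2m$ and is nonnegative on the cube. Note that $\ell_{j0}=x_j$ and $\ell_{jm}=x_j-1$. Hence a point of the cube is a zero of $P_t$ exactly when, for some $\mathbf k\in\{0,\dots,m\}^p$, it satisfies $\ell_{jk_j}(x)=0$ for all $j$.

Summing these $p$ equations gives

$$s(x)=\beta_{\mathbf k}\,\frac t{t-\nu_{\mathbf k}},\qquad\text{where}\quad\beta_{\mathbf k}=1+\sum_j\frac{k_j}m,\quad\nu_{\mathbf k}=\sum_ja_{jk_j}. \tag{2}$$

The system therefore has a unique solution $z_{\mathbf k}$, whose $j$th coordinate is $k_j/m+a_{jk_j}\beta_{\mathbf k}/(t-\nu_{\mathbf k})$.

Coordinates with $k_j\in\{0,m\}$ equal $0$ or $1$ exactly, and $z_{\mathbf k}\to\mathbf k/m$ as $t\to\infty$. For large $t$, the zero set $Z$ of $P_t$ in the cube thus consists of $(m+1)^p$ distinct points. By base-$m$ expansion, the values of $\nu_{\mathbf k}$ are exactly $0,\dots,m^p-1$.

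**Step 3: Rigidity.** We claim the following. *If $\xi_0$ has support exactly $Z$, then any design in $Z$ with the same $\sum s$ has at least $m^p$ distinct points.*

Since $t$ is transcendental, the $m^p$ numbers $t/(t-\nu)$, $0\le\nu<m^p$, are linearly independent over $\mathbb Q$. By (2), the sum of $s$ over $\xi_0$ is a rational combination of them with every coefficient positive. A run at $z_{\mathbf k}$ contributes only to the coefficient with $\nu=\nu_{\mathbf k}$. Every $\nu$ must therefore be represented, which proves the claim.

For the law of degree $m$, both $\sum P_t$ and $\sum s$ are determined by the information matrix. A design with the same information as $\xi_0$ therefore lies in $Z$ and has the same $\sum s$. This completes part 1.

**Step 4: Unit cost.** Call a polynomial *strict* if it equals $f^\top Af$ for some $A\succ0$. The linear map $A\mapsto f^\top Af$ is onto the polynomials of degree at most $2m$, so the strict ones form an open set. Adding a sum of squares of degree at most $2m$ preserves strictness.

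Hurwitz (1891) proved that, for nonnegative integers with $\alpha_0+\dots+\alpha_p=m$, the form

$$\sum_{j=0}^p\alpha_jx_j^{2m}-m\prod_{j=0}^px_j^{2\alpha_j}$$

is a sum of squares. Put $x_0=1$ and sum over all $\alpha$. We find that a positive multiple of $H=1+\sum_{j=1}^px_j^{2m}$ equals $m|f|^2$ plus a sum of squares. So $H$ is strict.

As $t\to\infty$, the coefficients of $P_t$ converge to those of $P_\infty=\sum_j\rho(x_j)$, where $\rho$ has leading term $-x^{2m}$. For large $L'$, the univariate polynomial $L'-\rho(x)-x^{2m}/2$ is nonnegative, and hence a sum of squares. With $L=\tfrac12+pL'$, the polynomial

$$L-P_\infty=\tfrac12H+\sum_j\big(L'-\rho(x_j)-\tfrac12x_j^{2m}\big)$$

is therefore strict. So is $L-P_t$ for large $t$. Dividing by $L$ gives $1=f^\top Af+P_t/L$ with $A\succ0$.

Let $\xi_0$ have one run at each point of $Z$. No nonzero polynomial of degree at most $m$ vanishes on $\{0,1/m,\dots,1\}^p$, so $M=M(\xi_0)\succ0$ for large $t$. Take $W=MAM$. Lemma A.3 and Step 3, applied to repeated copies of $\xi_0$, prove part 2.

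**Step 5: The linear law.** Now let $f=(1,x)$, and use $P_t$ and $Z$ with $m=2$. We choose $t$, the target, a coefficient $\eta$ and a multiplicity $n_0$, in that order.

Put $\Sigma=\sum_{z\in Z}zz^\top$. As $t\to\infty$, it tends to a positive definite matrix with eigenvector $\mathbf 1$. Fix $t$ so large that $\Sigma\succ0$ and $v=\Sigma^{-1}\mathbf 1$ has positive entries.

Let the target be uniform on $[\mu-\frac12,\mu+\frac12]^p$. Then $W\succ0$, and its lower right block is $\mu^2\mathbf 1\mathbf 1^\top+\mathrm{Id}/12$. Fix $\mu>3/2$ so large that the positive definite matrix

$$B=\mu^2vv^\top+\Sigma^{-2}/12$$

has positive entries.

Since $\partial_jP_t(0)=\ell_{j1}(0)^2>0$, all partial derivatives of $P_t$ are positive near the origin. On the rest of the cube, the entries of $Bx$ are bounded below by a positive constant. We can therefore fix $\eta>0$ such that $x^\top Bx+\eta P_t$ has positive partial derivatives and a positive definite Hessian on the whole cube.

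Let $\xi_0$ have one run at each point of $Z$ and $n_0$ further runs at $0\in Z$. Write $M=M(\xi_0)$. As $n_0\to\infty$,

$$M^{-1}\to\operatorname{diag}(0,\Sigma^{-1}),\qquad A:=M^{-1}WM^{-1}\to\operatorname{diag}(0,B).$$

For large $n_0$, the quartic $c=f^\top Af+\eta P_t$ is thus strictly convex and strictly increasing in each factor. It is positive because $A\succ0$. Since $W=MAM$, Lemma A.3 and Step 3 prove part 3 with $C_0=c(\xi_0)$. $\square$

The last two proofs use the following fact (Basu, Pollack & Roy, 2006, Chapter 13).

- **(R)** For a fixed number of real variables, one can decide in polynomial time whether a Boolean combination of densely written rational polynomial inequalities has a solution. If it does, one can compute an algebraic solution in polynomial time.

**Proof of Theorem 6.1.**

*Proof.* Put $K=K(I,c)$ and $\epsilon=2^{-b}$. Every design has $V\le V_0:=\operatorname{tr}(WM_0^{-1})$. Let $\epsilon'=\epsilon/(8+8V_0)$. Choose $\delta>0$, with $\log(1/\delta)$ polynomially bounded, such that

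$$C\delta\le\epsilon/2,\qquad C\delta\,\mathrm{Id}\preceq\epsilon'M_0.$$

Compute $R$, $\tilde I$ and $\tilde c$ to accuracy $\delta$.

Consider a design with at most $C$ runs in $\mathcal X_R$. Its surrogate cost $\tilde c(\xi)$ is within $\epsilon/2$ of its true cost. The matrix $\tilde M=M_0+\sum_i\tilde I(x_i)$ satisfies

$$(1-\epsilon')(M_0+M(\xi))\preceq\tilde M\preceq(1+\epsilon')(M_0+M(\xi)).$$

Hence $\tilde V=\operatorname{tr}(W\tilde M^{-1})$ satisfies $|\tilde V-V|\le2\epsilon'V_0\le\epsilon/4$.

Enumerate the $O((C+1)^K)$ lists of at most $K$ positive multiplicities with sum at most $C$, including the empty list. For each list and each rational $v$, consider the conditions

$$x_k\in\mathcal X_R,\qquad\tilde c(\xi)\le C-\epsilon/2,\qquad\operatorname{tr}(W\operatorname{adj}\tilde M)\le v\det\tilde M .$$

They have polynomial size and at most $Kp$ variables. By (R) and bisection on $v\in[0,V_0]$, we find a design that minimizes $\tilde V$ to within $\epsilon/2$ among these candidates. Its true cost is at most $C$.

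Any design of cost at most $C-\epsilon$ has at most $C$ runs. By Theorem 4.1, it has a replacement with at most $K$ distinct points and the same cost and variance. That replacement lies in $\mathcal X_R$ and is a candidate. The output therefore has variance at most $V^*(C-\epsilon)+\epsilon/4+\epsilon/2+\epsilon/4$. $\square$

**Proof of Theorem 6.2.**

*Proof.* Semialgebraic sets are tame, so $K=K(\phi)$ is finite. The image $\phi(\mathcal X)$ is a fixed semialgebraic set over $\mathbb Q$. The answer is yes exactly when there are nonnegative integers $n_1,\dots,n_K$ with sum $n$, and points $y_k\in\phi(\mathcal X)$, such that $\sum_kn_ky_k\in\mathcal T$.

For given multiplicities, (R) decides this in time polynomial in $\log n$ and the size of $\mathcal T$. Enumerating the multiplicities gives membership in P for unary $n$. Guessing them gives membership in NP for binary $n$.

For hardness we use the theorem of Manders & Adleman (1978). Given positive integers $a,b,n$ in binary, it is NP-complete to decide whether $au^2+bv=n$ has a solution in positive integers $u,v$.

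Write a configuration as $(z_0,z_1,z_2,w)\in[0,1]^4$. Impose the following conditions on sums over the $n$ runs:

$$\sum z_j(1-z_j)=0\quad(j=0,1,2),\qquad\sum z_0=1,\qquad\sum w(1-z_0)=0,$$

$$n\sum w=\sum z_1\ge1,\qquad\sum z_2\ge1,\qquad an^2\sum w^2+b\sum z_2=n .$$

They are linear in the information matrix of the linear law, so they define a polyhedron.

The first line forces every $z_j$ to be binary, and forces $w$ to vanish outside the single run with $z_0=1$. Put $u=\sum z_1$ and $v=\sum z_2$. The second line says that $u,v\ge1$, that this run has $w=u/n$, and that $au^2+bv=n$.

Conversely, any positive solution has $u,v\le n$, so these assignments give a valid $n$-run design. $\square$
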